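# From Trees to Models: The Sample Complexity of Sparse Graphon Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph datasets are increasingly modeled as mixtures of graphons, and the fitted mixture is used to generate new graphs. Many such datasets are sparse, and in that regime the graphons themselves can be impossible to recover. We determine how many graphs are needed to learn the distribution that they generate. Consider a mixture of $K$ arbitrary graphons producing $n$-vertex graphs of bounded average degree. We prove that $K\,n^{O(1/\log^* n)}$ graphs suffice to learn it to any fixed accuracy in total variation, where $\log^*$ is the iterated logarithm. No smoothness, rank, separation or signal-strength condition is needed. We also prove that $K\,n^{\Omega(1/\log^* n)}$ graphs are necessary whenever $K\le n^{1/4}$. The upper bound reduces a sparse graphon to the law of a colored tree, and shows that this law becomes more compressible with every generation. The lower bound builds a tower of latent features that can be read from tree motifs.

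## 1 Introduction

Graphons are a standard nonparametric model for graph-valued data (Lovász, 2012). In graph machine learning they often serve as generators: a graphon is fitted to a collection of graphs, and samples from it are added to the training set (Han et al., 2022). Azizpour, Ramezanpour and Segarra (2025) argue that real datasets call for a *mixture* of graphons. They cluster graphs by motif densities, fit one graphon per cluster, and use the fitted models for mixup and contrastive learning. Their theory concerns dense graphs. Several of their benchmarks have average degree close to two, and they leave sparse models to future work.

Existing theory does not say whether such a generator can be learned. Most guarantees for graphon estimation need diverging degrees, and their rates depend on smoothness or block structure (Gao et al., 2015; Klopp et al., 2017). For arbitrary graphons, the optimal rate in cut distance is logarithmic (Klopp and Verzelen, 2019). At bounded degree, the closest result is due to Abbe, Li and Sly (2023). For a graphon of constant expected degree, they recover the spectral components above the Kesten–Stigum threshold, provided that those eigenvalues are simple. Below the detection threshold, even a block model cannot be consistently estimated from one graph (Mossel et al., 2015, 2024). For collections of unaligned graphs, Sogan and Rebafka (2026) give a consistent estimator, and Dan (2026) finds the number of graphs needed to test specific planted alternatives.

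We study the quantity that matters for generation: the total variation distance between the law of a generated graph and the law of a real one. This is a demanding loss. The edge density alone must be correct to order $n^{-1/2}$, and every other statistic of the graph must be reproduced as well. Nevertheless, the number of graphs required grows more slowly than any power of $n$. We establish three results.

- **Covering.** The laws of all bounded-degree graphon models on $n$ vertices can be described, to any fixed accuracy, with $n^{O(1/\log^* n)}$ bits.
- **Estimation.** Any mixture of $K$ graphons can be learned from $K\,n^{O(1/\log^* n)}$ graphs. The estimator returns a graphon mixture and tolerates misspecification.
- **Optimality.** For $K\le n^{1/4}$, every estimator needs $K\,n^{\Omega(1/\log^* n)}$ graphs.

To our knowledge, all three are new even for a single graphon.

## 2 Preliminary

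### 2.1 Sparse graphons and mixtures

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We also write $W$ for its integral operator, and $w=W1$ for its degree function. Fix $d>0$. A graph on $n$ vertices is sampled by drawing independent uniform latent values $x_1,\dots,x_n$ and then joining each pair $ij$ independently with probability $dW(x_i,x_j)/n$ (Bollobás et al., 2007). We denote its law by $P_W$.

A *$K$-mixture* is a convex combination of at most $K$ such laws. Let $T^*(n,K)$ be the least $T$ for which some estimator, given $T$ independent graphs from any $K$-mixture $P$, returns $\hat P$ with $\mathrm{TV}(\hat P,P)\le\varepsilon$ with probability at least $2/3$. The parameters $d$ and $\varepsilon$ are fixed, and $n$ is large. The number $\log^* n$ counts the applications of $\log_2$ needed to bring $n$ to at most $1$.

### 2.2 Regular colorings

A *coloring* is a partition of $[0,1]$ into sets $I_1,\dots,I_q$ of measure $1/q$. Let $\mu_a$ be the uniform law on $I_a$, let $\bar W_{ab}$ be the average of $W$ on $I_a\times I_b$, and put
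$$\theta_{ab}=\sup_{|f|,|g|\le1}\Big|\iint \big(W(x,x')-\bar W_{ab}\big)f(x)g(x')\,d\mu_a(x)\,d\mu_b(x')\Big|.$$
The coloring is *$\theta$-regular* if $q^{-2}\sum_{a,b}\theta_{ab}\le\theta$. By Szemerédi's regularity lemma, every graphon has a $\theta$-regular coloring with $q\le q_0(\theta)$ (Lovász and Szegedy, 2007). The color $y_v$ of a vertex $v$ is the index of the set containing $x_v$.

### 2.3 Tree signatures

For $0<s\le d$, consider the branching process whose root has a uniform latent value. A vertex with value $x$ has children whose values form a Poisson process of intensity $sW(x,x')\,dx'$. Children are listed in random order.

Run two independent copies to depth $\ell$, with root values $x_1,x_2$. Let $\tau_1,\tau_2$ be the resulting colored trees, with the latent values erased, and draw $A\sim\mathrm{Bernoulli}(W(x_1,x_2))$. The *signature* of a colored graphon is the law of $(\tau_1,\tau_2,A)$ for $s=d$ and $\ell=R$. Here $R=\lfloor c_d\log n\rfloor$, where the constant $c_d\le1$ is fixed in Appendix A.

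## 3 Methods

Section 3.1 presents the estimator. Sections 3.2 and 3.3 give the two results on which it rests, and Section 3.4 shows that its rate is optimal.

### 3.1 Graphon Mixture Estimation

**Theorem 3.1 (Covering sparse graphon models).** *For all $d,\varepsilon>0$ there is $C$ such that, for all large $n$, some set $\mathcal N$ of graphons satisfies*
$$\log|\mathcal N|\le n^{C/\log^* n},\qquad \sup_W\min_{U\in\mathcal N}\mathrm{TV}(P_W,P_U)\le\varepsilon .$$

The proof is completed in Section 3.3. Given this cover, the estimator has three steps.

1. Take the set $\mathcal N$ for accuracy $\varepsilon/8$.
2. List all mixtures of $K$ members of $\mathcal N$ whose weights lie in an $\varepsilon/8$-net of the simplex in $\ell_1$.
3. Select one candidate by the minimum-distance rule of Yatracos (1985).

**Theorem 3.2 (Learning a graphon mixture).** *For all $d,\varepsilon>0$ there is $C$ such that the following holds for all large $n$ and all $K$. Given $T\ge K\,n^{C/\log^* n}$ independent graphs from any law $P$, the estimator returns a $K$-mixture $\hat P$ that satisfies, with probability at least $2/3$,*
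$$\mathrm{TV}(\hat P,P)\le 3\inf_{K\text{-mixtures }Q}\mathrm{TV}(Q,P)+\varepsilon .$$

*Proof.* Given $M$ candidates and $O(\varepsilon^{-2}\log M)$ samples, the minimum-distance rule has error at most three times that of the best candidate plus $\varepsilon/4$, with probability at least $2/3$ (Devroye and Lugosi, 2001, Chapter 6). Our list approximates every $K$-mixture within $\varepsilon/4$, and $\log M\le K\log|\mathcal N|+O(K\log(2/\varepsilon))$. ∎

When $P$ is a $K$-mixture, no test can therefore tell a graph generated by $\hat P$ from a fresh real graph with advantage above $\varepsilon$.

**Comparison with the cut distance.** Two constant graphons that differ by much more than $n^{-1/2}$ already have nearly singular laws. On the other hand, $T$ graphs can be extracted from one graph on $nT$ vertices. The lower bound of Klopp and Verzelen (2019) thus forces a worst-case cut error of order at least $(\log nT)^{-1/2}$. A guarantee obtained by estimating the graphon in cut distance would need $T$ exponential in $n$.

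### 3.2 From Trees to Graphs

Uncolored trees do not determine $P_W$, since they miss both short cycles and hidden communities. A regular coloring accounts for both.

**Proposition 3.3 (Signatures determine the model).** *For all $d,\varepsilon>0$ there is $\theta>0$ such that the following holds for all large $n$. If $U$ and $W$ have $\theta$-regular colorings with the same number of colors, and their signatures are within $n^{-2}$ in total variation, then $\mathrm{TV}(P_U,P_W)\le\varepsilon$.*

The proof is in Appendix A. Once the colors are known, dependence between latent values decays quickly along paths. The graph can then be generated edge by edge, using a rule that sees only the colored neighborhoods of the two endpoints.

### 3.3 Compressing Tree Signatures

**Proposition 3.4 (Entropy of signatures).** *For all $d$ and $q$ there is $C$ such that, for all large $n$, every $q$-colored graphon can be assigned a code of at most $n^{C/\log^* n}$ bits. Graphons with the same code have signatures within $n^{-2}$ in total variation.*

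The proof is in Appendix B. We view the likelihood of a tree as a function of the root's latent value. Suppose that these functions lie within $r^{-\alpha}$ of an $r$-dimensional space, for every $r$. Adding a generation applies a Hilbert–Schmidt operator to their tensor products. This improves $\alpha$ by $1/4$, while the leading constant is exponentiated. The step can be repeated on the order of $\log^* n$ times before the constant matters.

*Proof of Theorem 3.1.* Take $\theta$ from Proposition 3.3, and give every graphon a $\theta$-regular coloring with $q\le q_0(\theta)$. Choose one representative for each value of $q$ and each code that occurs. Propositions 3.3 and 3.4 give the two claims. ∎

### 3.4 Optimality

**Theorem 3.5 (Lower bound).** *For every $d>0$ and $\varepsilon\in(0,1/2)$ there is $c>0$ such that $T^*(n,K)\ge K\,n^{c/\log^* n}$ for all large $n$ and all $K\le n^{1/4}$.*

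The proof is in Appendix C. Together, Theorems 3.2 and 3.5 give
$$T^*(n,K)=K\,n^{\Theta(1/\log^* n)}\qquad(1\le K\le n^{1/4}).$$
The cost of one component is smaller than every power of $n$, yet larger than $\exp((\log n)^{a})$ for every $a<1$.

## 4 Conclusion

We determined the sample complexity of learning sparse graphon mixtures, up to a constant factor in the exponent. The answer holds at every bounded degree, on both sides of the community detection thresholds. Graphon mixtures can therefore be learned as generators from subpolynomially many sparse graphs, without structural assumptions. Our estimator is not computationally efficient, and Appendix D discusses this and other limitations.

## A Proof of Proposition 3.3

In this appendix, constants $C$ depend only on $d$. Let $k_\ell$ denote the number of vertices within distance $\ell$ of two given roots, either in the graph or in a pair of branching processes. The offspring numbers have bounded eighth moments. By Minkowski's inequality there is $C_1\ge3$ with
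$$\mathbb E\,k_\ell^8\le C_1^{\ell+1}.\tag{1}$$
Set $c_d=1/(3\log C_1)$, and let $\beta\le C_1^{-6}$ be a small constant. For large $n$ we have $C_1^{R+1}\le\sqrt n$ and $\beta^{R+1}\le n^{-2}$.

### A.1 Decay of Dependence along a Path

Run one branching process, with parameter $s\le d$ and root $o$, to depth $\ell$. Call the vertices at depth exactly $\ell$ *leaves*, and order them by independent uniform marks. For a vertex $v$, let $\mathcal F_v$ reveal the colored tree, the marks, and the latent values of

- all leaves, if $v$ is not a leaf;
- the leaves preceding $v$, if $v$ is a leaf.

Condition on $\mathcal F_v$. Let $\pi_v$ be the law of $x_v$, and let $\delta_v$ be the total variation distance between the law of $(x_o,x_v)$ and the product of its marginals. Put
$$b_v=\sup\{\|W\sigma\|_1:\ \sigma\text{ a signed measure},\ |\sigma|\le\pi_v,\ \sigma([0,1])=0\}.$$

**Lemma A.1.** *If $\theta$ is small enough in terms of $d$ and $\beta$, then for all $s$ and $\ell$,*
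$$\mathbb E\sum_{\mathrm{depth}(v)=h}\delta_v\le\beta^{h+1}\quad(h\ge3),\qquad \mathbb E\sum_{\mathrm{depth}(v)=h}b_v\le\beta^{h+1}\quad(h\le2).$$

The proof combines splitting (Nummelin, 1978) with the exchange of two independent copies (van den Berg, 1993).

*Proof.* By the Mecke formula for Poisson processes, an expected sum over vertices at depth $h$ is an integral over paths $x_0,\dots,x_h$ with weight $s^h\prod_iW(x_{i-1},x_i)$. An independent branching process is attached to each vertex of the path.

Fix the mark of $v$ if it is a leaf. The observed subtrees attached at $x_i$ form a Poisson process. Since $W\le1$, its intensity is dominated by a measure of total mass $s$ that does not depend on $x_i$. Their law therefore has density $e^sg_i(x_i)$, with $0\le g_i\le1$, relative to a fixed reference law. (For a leaf, take $g_i=e^{-s}$.) Hence, for $\mathcal F_v$-measurable $\Phi_v\ge0$,
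$$\mathbb E\sum_{\mathrm{depth}(v)=h}\Phi_v=s^he^{s(h+1)}\,\mathbb E_{\rm ref}[Z\Phi_v],\qquad Z=\int\prod_{i=1}^hW(x_{i-1},x_i)\prod_{i=0}^hg_i(x_i)\,d\mu_{y_i}(x_i).\tag{2}$$
Under the reference law, the colors $y_0,\dots,y_h$ are independent and uniform. The conditional law of the path values is the integrand divided by $Z$.

In particular, $d\pi_v/d\mu_{y_h}\le1/Z$. A measure $\sigma$ in the definition of $b_v$ lives on one color class and has total mass zero, so $W\sigma=(W-\bar W)\sigma$. Thus $Zb_v\le q^{-1}\sum_a\theta_{ay_h}$, and (2) bounds the second sum by $C\theta$.

For the first sum, divide the first $3N$ edges of the path into $N=\lfloor h/3\rfloor$ segments of length three. Integrating out the two inner vertices of the first segment gives
$$S(x_0,x_3)=\iint W(x_0,x_1)g_1(x_1)W(x_1,x_2)g_2(x_2)W(x_2,x_3)\,d\mu_{y_1}d\mu_{y_2}\le1.$$
Write $\vartheta=\theta_{y_1y_2}$. Replacing the middle factor $W$ by $\bar W_{y_1y_2}$ shows that $|S(x_0,x_3)-a(x_0)b(x_3)|\le\vartheta$ everywhere, for some functions $a,b$ with values in $[0,1]$. It follows that
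$$S=(a-\sqrt\vartheta)_+\otimes(b-\sqrt\vartheta)_++S^\circ,\qquad0\le S^\circ\le3\sqrt\vartheta .$$
Decompose every segment in this way. This extends the conditional law by a variable for each segment, which we call *cut* for the product term and *uncut* for $S^\circ$.

Take two independent samples from the extended law. If they share a cut segment, exchange everything beyond the first shared cut. This is a measure-preserving involution, and it turns $(x_0,x_h)$ into $(x_0,x_h')$. Consequently,
$$\delta_v\le\Pr(\text{no shared cut})\le2\Pr(\text{at least }N/2\text{ segments are uncut}).$$
The probability that a given set of segments is uncut is at most $Z^{-1}\prod3\sqrt\vartheta$, with the product over that set. Under the reference law these factors are independent, with mean at most $3\sqrt\theta$. Therefore $\mathbb E_{\rm ref}[Z\delta_v]\le2^{N+1}(3\sqrt\theta)^{N/2}$. Since $N\ge h/5$, equation (2) bounds the first sum by $C^h\theta^{h/20}$. ∎

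Fix such a $\theta$, with $\theta\le\beta$.

### A.2 Predicting an Edge from Its Neighborhood

For two trees with parameters $(s,\ell)$, let $m_\ell=\Pr(A=1\mid\tau_1,\tau_2)$ under $W$. Let $\hat m_\ell$ be the same function under $U$, set to zero where it is undefined. The law of $(\tau_1,\tau_2,A)$ is obtained from the signature by thinning edges and truncating. The hypothesis of Proposition 3.3 therefore gives
$$\mathbb E_W|m_\ell-\hat m_\ell|\le4n^{-2}\qquad(s\le d,\ \ell\le R).\tag{3}$$

Now let $G$ have edge probabilities $sW/n$. Write $e=\{1,2\}$ and $W_e=W(x_1,x_2)$. Let $E_\ell$ be the event that the edges with an endpoint at distance less than $\ell$ from $\{1,2\}$ form two disjoint trees, rooted at $1$ and $2$.

Define $\hat m_e$ to be $\hat m_\ell$ evaluated on these colored trees, for the largest $\ell\le R$ such that $E_\ell$ holds. If $E_3$ fails, use $\ell=0$. Let $M_e=\mathbb E[W_e\mid y,G]$.

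**Lemma A.2.** *Uniformly in $s\le d$,*
$$\mathbb E\big[(\sqrt{M_e}-\sqrt{\hat m_e})^2;\ e\notin G\big]\le\frac{C\sqrt\beta+o(1)}n .$$

*Proof.* The squared difference is convex in $M_e$. We may thus replace $M_e$ by a conditional mean $m'$ given additional latent values, chosen according to $G$. We discard the event $k_R>\sqrt n$, which has probability at most $n^{-3}$ by (1).

**Step 1: $E_3$ fails.** Reveal all values except $x_1,x_2$. Their conditional law is
$$Z^{-1}(1-sW_e/n)\,g_1(x_1)g_2(x_2)\,d\mu_{y_1}d\mu_{y_2},\qquad0\le g_i\le1.$$
Here $Z(s/n)^{|N_1|+|N_2|}$ is the conditional probability that $e\notin G$ and that the two neighborhoods are $N_1,N_2$. We obtain $Z|m'-\bar W_{y_1y_2}|\le\theta_{y_1y_2}+d/n$.

Sum the weights $(s/n)^{|N_1|+|N_2|}$ over the neighborhoods for which $E_3$ fails, and average over the rest of the graph. The result is at most $e^{2d}$ times the probability that $E_3$ fails in $G(n,d/n)$, which is $O(1/n)$. Finally, $m_0=\bar W_{y_1y_2}$. Averaging over $y_1,y_2$ and using (3), this case contributes at most $(C\theta+o(1))/n$.

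**Step 2: comparison with the branching process.** Suppose that $E_\ell$ holds, with $3\le\ell\le R$ and $k=k_\ell\le\sqrt n$. Let $B$ be the set of vertices at distance less than $\ell$ from $\{1,2\}$, and reveal all values outside $B$.

Compare the law of the two trees and of all latent values with that of two branching processes and $n-k$ further independent uniform values. The density is
$$u=\frac{(n-2)_{k-2}}{n^{k-2}}\,e^{s\sum_{v\in B}w(x_v)}\prod_{\substack{ij\notin G\\ ij\text{ meets }B}}\Big(1-\frac{sW(x_i,x_j)}n\Big)=e^{-Y+O(k^2/n)},$$
where $(n)_k$ is the falling factorial and
$$Y=\frac sn\sum_{j\text{ outside the trees}}\ \sum_{v\in B}\big(W(x_v,x_j)-w(x_v)\big).$$
Let $\langle\cdot\rangle$ denote the branching-process posterior given the colored trees and the leaf values. Put $m^*=\langle W_e\rangle$. Then $m'=\langle W_eu\rangle/\langle u\rangle$.

Write $\sqrt u=1-Y/2+\zeta$, so that $|\zeta|\le C(Y^2+k^2/n)e^{|Y|/2}$. Let $\mathbb E_{\rm out}$ average over the outside values. For fixed tree values, $Y$ is a sum of at most $n$ independent centered terms bounded by $dk/n$. Hoeffding's inequality gives
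$$\mathbb E_{\rm out}u\le C,\qquad\mathbb E_{\rm out}(Y^4+\zeta^2)\le Ck^4/n^2.\tag{4}$$

For any probability measure $\nu$,
$$\big|\,\|\sqrt u\|_{L^2(\nu)}-1+\nu(Y)/2\,\big|\le C\,\nu(Y^4+\zeta^2)^{1/2}.$$
This follows by Taylor expansion if $\nu(Y^2)\le1$, and from the triangle inequality otherwise. Apply it to $\langle\cdot\rangle$ and to $\langle W_e\,\cdot\rangle/m^*$. Since $W_e\le1$,
$$\langle u\rangle(\sqrt{m'}-\sqrt{m^*})^2\le C\,\mathrm{Cov}(W_e,Y)^2/m^*+C\langle Y^4+\zeta^2\rangle,$$
with the covariance taken under $\langle\cdot\rangle$. If $m^*=0$, the left side vanishes.

For $v\in B$, define $\sigma_v(\cdot)=\mathrm{Cov}(W_e,\mathbf 1\{x_v\in\cdot\})$ and $a_v=\|W\sigma_v\|_1$. Then $|\sigma_v|\le\pi_v$, and $|\sigma_v|$ has mass at most $2\min(m^*,\delta_v)$. Hence
$$a_v\le\min(1,b_v,2\delta_v),\qquad\|W\sigma_v\|_2^2\le2m^*a_v.$$
Moreover, $\mathrm{Cov}(W_e,Y)=\frac sn\sum_j(\Psi(x_j)-\int\Psi)$, where $\Psi=\sum_{v\in B}W\sigma_v$. Computing its variance over the outside values yields
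$$\mathbb E_{\rm out}\big[\langle u\rangle(\sqrt{m'}-\sqrt{m^*})^2\big]\le\frac Cn\Big(\sum_{v\in B}\sqrt{a_v}\Big)^2+\frac{Ck^4}{n^2}.\tag{5}$$

**Step 3: two estimates on trees.** For sums over the vertices of $B$ at depth $h$, we have $(\sum\sqrt{a_v})^2\le k_h^{3/2}(\sum a_v)^{1/2}$. By Cauchy–Schwarz, (1) and Lemma A.1, this has expectation at most $2(C_1\beta)^{(h+1)/2}$. Minkowski's inequality over $h$ gives
$$\mathbb E\Big(\sum_{v\in B}\sqrt{a_v}\Big)^2\le C\sqrt\beta.\tag{6}$$
Next, reveal the leaf values in order. Given $\mathcal F_v$, revealing $x_v$ moves the posterior of its root by $\delta_v$ in expected total variation. Therefore
$$\mathbb E|m^*-m_\ell|\le2\beta^{\ell+1}.\tag{7}$$

**Step 4: summing over the radius.** We use
$$(\sqrt{m'}-\sqrt{\hat m_\ell})^2\le3(\sqrt{m'}-\sqrt{m^*})^2+3|m^*-m_\ell|+3|m_\ell-\hat m_\ell|.$$
By (1) and (3)–(7), the event $E_R$ contributes at most $(C\sqrt\beta+o(1))/n$.

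Let $3\le\ell<R$. Given $E_\ell$, the event $E_{\ell+1}$ fails only if two leaves are adjacent or share a new neighbor. Conditionally on the trees and all latent values, this has probability at most $Ck^2/n$. So $E_\ell\setminus E_{\ell+1}$ contributes at most
$$\frac Cn\,\mathbb E\big[k_\ell^2(|m^*-m_\ell|+|m_\ell-\hat m_\ell|)\big]+\frac{C\,\mathbb Ek_\ell^4}{n^2}\le\frac Cn(C_1\beta)^{(\ell+1)/2}+Cn^{-3/2}.$$
Summing over $\ell$ completes the proof. ∎

### A.3 Generating the Graph

Give each pair $e$ an independent uniform variable, and put $e\in G_t$ when this variable is at most $tdW_e/n$, for $0\le t\le1$. Then $G_1\sim P_W$. The posterior of the latent values given the colors and the history depends only on $(y,G_t)$. Hence an absent edge $e$ arrives at rate
$$\lambda_e=(1+O(1/n))\,dM_e/n,$$
where $M_e$ is taken at $s=td$. Let $\mathbf P$ be the law of this process. Let $\hat{\mathbf P}$ be the law of the process with independent uniform colors and rates $\hat\lambda_e=d\hat m_e/n$. The latter depends only on $U$. Lemma A.2 gives $\mathbb E_{\mathbf P}\mathcal H_1\le C\sqrt\beta+o(1)$, where
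$$\mathcal H_t=\int_0^t\sum_{e\text{ absent}}\Big(\sqrt{\lambda_e}-\sqrt{\hat\lambda_e}\Big)^2dt'.$$

We finish with a bound of the type proved by Kabanov et al. (1986). Fix $\eta>0$, and consider the first time at which $\mathcal H_t=\eta$. Let $\mathbf P'$ and $\mathbf M$ use the rates $\hat\lambda$ and $(\lambda+\hat\lambda)/2$, respectively, until this time, and the rates $\lambda$ afterwards. For $a,b\ge0$,
$$a\log\frac{2a}{a+b}-a+\frac{a+b}2\le(\sqrt a-\sqrt b)^2.$$
The relative entropy formula for jump processes thus bounds both $\mathrm{KL}(\mathbf P\|\mathbf M)$ and $\mathrm{KL}(\mathbf P'\|\mathbf M)$ by $\eta$. Pinsker's inequality gives $\mathrm{TV}(\mathbf P,\mathbf P')\le\sqrt{2\eta}$. Since $\mathbf P'$ and $\hat{\mathbf P}$ agree until the stopping time,
$$\mathrm{TV}(\mathbf P,\hat{\mathbf P})\le2\sqrt{2\eta}+\mathbf P(\mathcal H_1\ge\eta).$$
Choose $\eta$, and then $\beta$, so that this is at most $\varepsilon/2$ for large $n$. The same bound holds with $U$ in place of $W$, for the same $\hat{\mathbf P}$. The triangle inequality proves Proposition 3.3. ∎

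## B Proof of Proposition 3.4

We use sparse tensor products (Smolyak, 1963) and a low-rank truncation of a tree recursion, as is done for weighted tree automata (Rabusseau et al., 2016). Constants may depend on $d$ and $q$. Norms of functions are in $L^2[0,1]$ unless indicated.

Let $p_\tau(x)$ be the probability that the process with $s=d$, started from $x$ and run to depth $\ell$, gives the colored tree $\tau$. At depth zero these functions are the indicators $\mathbf 1_{I_y}$. If $\tau$ has root color $y$ and subtrees $\tau_1,\dots,\tau_k$, then
$$p_\tau=\frac{d^k}{k!}M_{y,k}(p_{\tau_1}\otimes\cdots\otimes p_{\tau_k}),\qquad M_{y,k}(f_1\otimes\cdots\otimes f_k)=\mathbf 1_{I_y}e^{-dw}\prod_{i=1}^kWf_i.\tag{8}$$
The operator $M_{y,k}:L^2([0,1]^k)\to L^2[0,1]$ has a kernel bounded by $1$, so its Hilbert–Schmidt norm is at most $1$. Since $\|Wf\|_\infty\le\|f\|_1$ and $\sum_\tau\|p_\tau\|_1=1$, at every depth we have
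$$\sum_\tau\|p_\tau\|\le qe^d.\tag{9}$$

### B.1 Each Generation Improves the Approximation Rate

Let $A_0$ be a large constant, and set $A_{\alpha+1/4}=2^{2^{A_\alpha}}$.

**Lemma B.1.** *For every $\alpha\in\{0,\frac14,\frac12,\dots\}$, every depth and every integer $r\ge1$, there is a subspace $V$ with $\dim V\le r$ and $\sum_\tau\mathrm{dist}(p_\tau,V)\le A_\alpha r^{-\alpha}$.*

*Proof.* The case $\alpha=0$ is (9). At depth zero the functions span a space of dimension $q$, so the claim holds for every $\alpha$. It remains to pass from $(\alpha,\ell)$ to $(\alpha+\frac14,\ell+1)$. Write $A=A_\alpha$.

Suppose first that $\alpha=0$. Let $V$ be spanned by the top $\lfloor r/(q2^{k+1})\rfloor$ left singular vectors of each $M_{y,k}$. The $i$th singular value is at most $i^{-1/2}$, so the error is at most $(2q)^2e^{2dA}r^{-1/2}$.

Now let $\alpha\ge\frac14$. At depth $\ell$ there are nested spaces $V_0\subseteq V_1\subseteq\cdots$ with $\dim V_j\le2^{j+1}$ and error at most $A2^{-\alpha j}$. Let $\Pi_j$ project onto $V_j\ominus V_{j-1}$, where $V_{-1}=0$. Then
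$$p_\tau=\sum_j\Pi_jp_\tau,\qquad\sum_\tau\|\Pi_jp_\tau\|\le2^\alpha A\,2^{-\alpha j}.$$
For $\mathbf j=(j_1,\dots,j_k)$, put $\Pi_{\mathbf j}=\bigotimes_i\Pi_{j_i}$ and $|\mathbf j|=\sum_ij_i$. This projection has rank at most $N(\mathbf j)=2^{|\mathbf j|+k}$, and
$$\frac{d^k}{k!}\sum_{\tau_1,\dots,\tau_k}\|\Pi_{\mathbf j}(p_{\tau_1}\otimes\cdots\otimes p_{\tau_k})\|\le a(\mathbf j):=\frac{(2^\alpha dA)^k}{k!}2^{-\alpha|\mathbf j|}.\tag{10}$$

The weights $\omega(\mathbf j)=(2q)^{-1}\prod_i(2j_i+2)^{-2}$ sum to at most $1$ over all $(y,k,\mathbf j)$. Let $V$ be spanned by the top $\lfloor r\omega(\mathbf j)\rfloor$ left singular vectors of each $M_{y,k}\Pi_{\mathbf j}$. Then $\dim V\le r$.

The $i$th singular value of $M_{y,k}\Pi_{\mathbf j}$ is at most $i^{-1/2}$, and it vanishes for $i>N(\mathbf j)$. It is therefore at most $N(\mathbf j)^{\alpha-1/4}\,i^{-\alpha-1/4}$. The total error is at most
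$$\sum_{y,k,\mathbf j}a(\mathbf j)N(\mathbf j)^{\alpha-1/4}(r\omega(\mathbf j))^{-\alpha-1/4}\le r^{-\alpha-1/4}(2q)^{\alpha+2}\exp\Big(2^{4\alpha+1}dA\sum_{j\ge0}2^{-j/4}(j+1)^{2\alpha+1}\Big).$$
The last sum is at most $(C(\alpha+1))^{2\alpha+2}$. If $A_0$ is large, the coefficient of $r^{-\alpha-1/4}$ is at most $2^{2^A}$ for every $\alpha$. ∎

### B.2 The Code

Take $\alpha=\lfloor\frac19\log^*n\rfloor\ge2$, $A=A_\alpha$ and $B=A_{\alpha+1/4}$. Since $\log^*B\le8\alpha+C$, we have $B\le\log_2n$ for large $n$. Let $\delta=n^{-C_2}$, where $C_2$ is a large constant.

Sum first over $\mathbf j$ and then over $k$, using $z^k/k!\le e^z$. This shows that $\sum\sqrt{a(\mathbf j)}$ and $\sum N(\mathbf j)a(\mathbf j)^{2/\alpha}$ are both at most $2\exp(8^{\alpha+1}dA)\le B$. The set $\mathcal J=\{\mathbf j:a(\mathbf j)\ge\delta^2\}$ does not depend on $W$, and it satisfies
$$\sum_{\mathbf j\notin\mathcal J}a(\mathbf j)\le B\delta,\qquad\sum_{\mathbf j\in\mathcal J}N(\mathbf j)\le B\delta^{-4/\alpha}.\tag{11}$$

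Let $J$ be the least integer with $A2^{-\alpha J}\le\delta$. At each depth, choose spaces $V_j$ as in the proof of Lemma B.1. Choose an orthonormal basis of each $V_j\ominus V_{j-1}$, and pad it with zeros to length $2^{j+1}$. In these coordinates the code records:

- the projections of the $q$ initial functions onto $V_J$;
- at each depth below $R$, the operators $M_{y,k}$ restricted to the blocks in $\mathcal J$ and followed by projection onto the next $V_J$;
- at depth $R$, the forms $\langle1,\cdot\rangle$ and $\langle\cdot,W\cdot\rangle$ on $V_J$.

All entries lie in $[-1,1]$. By (11), there are at most $CRB^2\delta^{-5/\alpha}$ of them. Round each toward zero to $O(\log n)$ bits, so that every vector and operator changes by at most $\delta$ in norm. The code has length at most $n^{C/\log^*n}$.

Run (8) with the recorded operators to obtain vectors $\hat p_\tau$, and let $e_\ell=\sum_\tau\|\hat p_\tau-p_\tau\|$ at depth $\ell$. Then $e_0\le C\delta$. On the true inputs, the two projections and the rounding create a total error of at most $CB\delta$, by (9)–(11). The recorded operators have norm at most $2$. While $e_\ell\le1$, replacing the true inputs by the approximate ones therefore adds at most
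$$2q\sum_k\frac{d^k}{k!}\,k(qe^d+1)^{k-1}e_\ell\le Ce_\ell .$$
So $e_{\ell+1}\le C(e_\ell+B\delta)$. Since $R\le\log n$, we get $e_R\le n^{-3}$ for large $C_2$.

The signature is given by
$$\Pr(\tau_1,\tau_2)=\langle1,p_{\tau_1}\rangle\langle1,p_{\tau_2}\rangle,\qquad\Pr(\tau_1,\tau_2,A=1)=\langle p_{\tau_1},Wp_{\tau_2}\rangle.$$
The code determines both arrays within $O(n^{-3})$ in $\ell_1$, which proves Proposition 3.4. ∎

## C Proof of Theorem 3.5

Let $\gamma_0=\min(d,1)/3$ and $\gamma\in[\gamma_0/2,\gamma_0]$. All estimates are uniform in $\gamma$. We write $v(F)$ and $e(F)$ for the numbers of vertices and edges of a graph $F$.

### C.1 A Tower of Features

Define integers
$$b_1=4,\qquad b_{\ell+1}=2^{b_\ell-\ell-1}(2^\ell-1)b_\ell,\qquad j_\ell=2^{b_\ell},\qquad r_\ell=j_\ell^{2^\ell}.$$
They satisfy $b_{\ell+1}\ge2^{b_\ell}$ and $r_{\ell+1}=(r_\ell/j_\ell)^{j_\ell}$.

Fix $L\ge2$. A latent value consists of independent uniform signs $z_{\ell,a}$, for $\ell\le L$ and $a\le r_\ell$. Let $\mu$ be its law. Split the signs at level $\ell$ into $j_\ell$ equal groups. For $\ell<L$, let $f_{\ell,a}$, $a\le r_{\ell+1}$, list the products of one sign from each group. Put $g=\frac18\sum_a2^{-a}z_{1,a}$ and $\lambda_\ell=2^{-\ell-3}/r_{\ell+1}$, and define
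$$V(x,x')=1+g(x)+g(x')+V_2(x,x'),$$
$$V_2(x,x')=\sum_{\ell<L}\lambda_\ell\sum_a\big(f_{\ell,a}(x)z_{\ell+1,a}(x')+z_{\ell+1,a}(x)f_{\ell,a}(x')\big).$$
Then $\frac12\le V\le\frac32$.

For $2\le j\le j_L$, let $\chi_1,\dots,\chi_D$ be the products of one sign from each of the first $j$ groups at level $L$. Thus $D=(r_L/j_L)^j$. For small $\xi\in\mathbb R^D$, set
$$\varphi_\xi=\sum_a\xi_a\chi_a,\qquad\mu_\xi=(1+\varphi_\xi)\mu.$$
Let $P_\xi$ be the graph law with latent distribution $\mu_\xi$ and edge probabilities $\gamma V/n$. It equals $P_W$ for a step graphon $W$, and it is subcritical because $\gamma V\le\frac12$.

Distinct products of signs are orthogonal, and neither $\chi_b$ nor $\chi_bf_{\ell,a}$ occurs in $V$. So for every $\xi$, the operator $V$ on $L^2(\mu_\xi)$ satisfies
$$V1=w:=1+g,\qquad Vf_{\ell,a}=\lambda_\ell z_{\ell+1,a}.\tag{12}$$

For a rooted tree $F$, let $t_\xi(F)$ be its homomorphism density in $(V,\mu_\xi)$. Give $F$ the weight $\prod_v(C_0\,c_v!)$, where $c_v$ is the number of children of $v$ and $C_0=12/\gamma_0$. The *cost* of a linear combination of rooted trees is the weighted $\ell_1$ norm of its coefficients.

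**Lemma C.1.** *For large $n$ one can choose $L$ and $j$ so that $D\ge n^{c/\log^*n}$ and the following holds. For each $a$, there is a combination of cost at most $n^{1/20}/D$ such that $\sum_Fc_{a,F}\,t_\xi(F)=\xi_a$ for all $\xi$.*

*Proof.* Consider rooted densities as functions of the root value. The function $w$ determines all signs at level $1$. Each $f_{1,a}$ is therefore a polynomial in $w$, that is, a combination of stars of constant cost.

Suppose that the functions $f_{\ell-1,a}$ have cost at most $r_\ell^{\kappa_\ell}$. By (12), a product of $i\le j_\ell$ signs at level $\ell$ is obtained by attaching $i$ such combinations to a new root. Its cost is at most
$$C_0\,i!\,(r_\ell^{\kappa_\ell}/\lambda_{\ell-1})^i\le r_\ell^{(\kappa_\ell+C)i}=\big((r_\ell/j_\ell)^i\big)^{\kappa_{\ell+1}},\qquad\kappa_{\ell+1}:=\frac{\kappa_\ell+C}{1-2^{-\ell}}.$$
Since $\prod_\ell(1-2^{-\ell})>0$, we have $\kappa_\ell=O(\ell)$. So $\chi_a$ has cost at most $D^{C_3L-1}$ for a constant $C_3$. By (12), the same combination represents $\chi_a$ under every $\mu_\xi$. Integrating the root gives $\int\chi_a\,d\mu_\xi=\xi_a$.

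As $(L,j)$ increases lexicographically, $\log D$ tends to infinity and at most doubles at each step. Also $L\le\log^*D$. The largest available $D\le n^{1/(20C_3\log^*n)}$ has the required properties. ∎

### C.2 Information Carried by Tree Components

For a connected graph $H$, let
$$Z_\xi(H)=\int\prod_{ij\in H}V(x_i,x_j)\prod_ie^{-\gamma w(x_i)}\,d\mu_\xi(x_i).$$
For a tree $H$, put $\pi_\xi(H)=\gamma^{e(H)}Z_\xi(H)/\mathrm{aut}(H)$.

Let $H_1,H_2$ be trees of total size $v\le2\log^2n$. Count the choices of vertices, and expand the non-edge probabilities as in Appendix A. The expected number of components isomorphic to $H_1$, and of ordered pairs of distinct components isomorphic to $(H_1,H_2)$, are
$$n\pi_\xi(H_1)\big(1+O(v(H_1)^2/n)\big),\qquad n^2\pi_\xi(H_1)\pi_\xi(H_2)\big(1+O(v^2/n)\big).\tag{13}$$

By comparison with $G(n,1/(2n))$, the weights $\pi_\xi$ have uniformly exponential tails in $v(H)$. Moreover, an expected $O(1)$ vertices lie in components that contain a cycle or have more than $\log^2n$ vertices.

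Let $\mathrm{inj}(F,H)$ count the injective homomorphisms of a tree $F$ into $H$. Count copies of $F$ component by component, and let the graph size tend to infinity with the kernel fixed. This gives
$$\sum_H\pi_\xi(H)\,\mathrm{inj}(F,H)=\gamma^{e(F)}t_\xi(F)\le2^{-e(F)}.\tag{14}$$
Taking $F$ to be a vertex and then an edge shows that $\sum_H\pi_\xi(H)=1-\gamma/2$ for every $\xi$.

Let $s_\xi(H)$ be the part of $\pi_\xi(H)/\pi_0(H)$ that is linear in $\xi$. If $\|\varphi_\xi\|_\infty\le\delta$ and $v=v(H)$, then
$$|s_\xi(H)|\le\delta v,\qquad\frac{\pi_\xi(H)}{\pi_0(H)}=1+s_\xi(H)+O(\delta^2v^2e^{\delta v}).\tag{15}$$
Define the quadratic form $I(\xi)=\sum_H\pi_0(H)s_\xi(H)^2$.

**Lemma C.2.** *For all $\xi$, we have $\|\xi\|_1\le n^{1/20}\sqrt{I(\xi)}$.*

*Proof.* Let $F$ have $v$ vertices. Two copies of $F$ in a tree either are disjoint and joined by a unique path, or intersect in a subtree. By (14), pairs of the first kind contribute at most $v^2\sum_{i\ge1}2^{-i}$ to $\sum_H\pi_0(H)\,\mathrm{inj}(F,H)^2$.

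A pair of the second kind is specified by two subtrees of $F$ and an isomorphism between them. There are at most $4^v\,v\prod_u\deg(u)!$ choices, and each contributes at most $1$. The total is at most $32^v\prod_uc_u!$. Hence the $L^2(\pi_0)$ norm of $\gamma^{-e(F)}\mathrm{inj}(F,\cdot)$ is at most the weight of $F$.

Insert (14) into Lemma C.1 and differentiate at zero:
$$\xi_a=\sum_H\pi_0(H)s_\xi(H)\sum_Fc_{a,F}\,\gamma^{-e(F)}\mathrm{inj}(F,H).$$
Cauchy–Schwarz gives $|\xi_a|\le n^{1/20}D^{-1}\sqrt{I(\xi)}$. ∎

### C.3 A Packing with Bounded Relative Entropy

**Lemma C.3.** *Fix $\eta>0$. For large $n$, there are at least $e^{D/8}$ parameters $\xi$ whose laws are pairwise at total variation distance at least $1-\eta$. There is also a probability measure $Q$ with $\mathrm{KL}(P_\xi\|Q)\le C(d,\eta)$ for all of them.*

*Proof.* By Lemma C.2, $I$ is positive definite. Let $e_1,\dots,e_D$ be an $I$-orthonormal basis. The Gilbert–Varshamov bound gives at least $e^{D/8}$ sign vectors $\sigma$ at pairwise Hamming distance at least $D/4$. For a large constant $A$, take
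$$\xi=\frac A{\sqrt{nD}}\sum_a\sigma_ae_a.$$
Then $nI(\xi)=A^2$, and $nI(\xi-\xi')\ge A^2$ for distinct parameters. Lemma C.2 gives $\|\varphi_\xi\|_\infty\le\delta:=An^{-9/20}$, so $n\delta^3=o(1)$.

**Separation.** Let $s=s_{\xi-\xi'}$, and let $S$ be the sum of $s(H)$ over the tree components with at most $\log^2n$ vertices. By (13) and (15),
$$\mathbb E_\xi S-\mathbb E_{\xi'}S=nI(\xi-\xi')+o(1).$$
Under either law, (13) and Cauchy–Schwarz give
$$\mathrm{Var}\,S\le CnI(\xi-\xi')+Cn\Big(\sum_H\pi_0(H)|s(H)|\,v(H)^2\Big)^2\le CnI(\xi-\xi').$$
Chebyshev's inequality yields $\mathrm{TV}(P_\xi,P_{\xi'})\ge1-C/A^2$, which is at least $1-\eta$ for large $A$.

**Relative entropy.** Define a measure on pairs $(x,G)$ by
$$\tilde Q_\xi=e^{\gamma n/2}\prod_{ij\in G}\frac{\gamma V(x_i,x_j)}n\prod_ie^{-\gamma w(x_i)}d\mu_\xi(x_i),$$
and let $X=\frac1n\sum_{i<j}V_2(x_i,x_j)$. Since $\frac1n\sum_{i<j}V(x_i,x_j)=\sum_iw(x_i)-\frac n2+X+O(1)$, the joint densities satisfy
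$$\log(P_\xi/\tilde Q_\xi)=-\gamma X+O(1+e(G)/n).$$
We have $\mathbb E_\xi X=0$. The log-sum inequality therefore gives $\mathbb E_\xi\log(P_\xi(G)/\tilde Q_\xi(G))\le C$ for the graph marginals.

Summing over $G$ shows that $\tilde Q_0$ has total mass at most $C\,\mathbb E_0e^{\gamma X}$. This is bounded. Indeed, up to an additive $O(1)$, $X$ is a combination of products of two normalized sums of independent signs, with nonnegative coefficients summing to at most $1/8$. Jensen's inequality reduces the claim to $\mathbb E\,e^{\Sigma^2/8}\le C$ for one such sum $\Sigma$, which follows from Hoeffding's inequality.

Let $Q$ be the normalized graph marginal of $\tilde Q_0$. The measure $\tilde Q_\xi$ factorizes over components, so
$$\mathrm{KL}(P_\xi\|Q)\le C+\mathbb E_\xi\sum_{\text{components }H}\log\frac{Z_\xi(H)}{Z_0(H)}.$$
Each summand is at most $2\delta v(H)$ in absolute value. By (13), the expectation equals $n\sum_H\pi_\xi\log(\pi_\xi/\pi_0)+o(1)$. Since $\pi_\xi$ and $\pi_0$ have equal total mass, (15) bounds it by
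$$n\sum_H\frac{(\pi_\xi(H)-\pi_0(H))^2}{\pi_0(H)}+o(1)\le2A^2+o(1).\qquad∎$$

### C.4 Passing to Mixtures

Choose $\eta$ with $(1-\eta)^2>2\varepsilon$. Apply Lemma C.3 with $\gamma_i=\gamma_0(\frac12+\frac i{2K})$, for $i=1,\dots,K$, and keep $M=\lceil e^{D/8}\rceil$ laws from each family.

In family $i$, the number of edges has mean $\gamma_i(n-1)/2$ and variance $O(n)$. The families are thus concentrated on disjoint events, up to probability $O(K^2/n)=o(1)$.

Each word in $\{1,\dots,M\}^K$ selects one law from each family, and so defines a uniform $K$-mixture. A greedy choice gives at least $M^{\eta K}2^{-K}$ words that differ pairwise in at least $(1-\eta)K$ positions. The corresponding mixtures are at pairwise total variation distance at least $(1-\eta)^2-o(1)>2\varepsilon$. By convexity, each has relative entropy at most $C$ with respect to the uniform mixture of the $K$ reference measures.

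An estimator with error at most $\varepsilon$ identifies the word. Fano's inequality then gives
$$CT+\log2\ge\tfrac23K(\eta D/8-\log2).$$
Since $D\ge n^{c/\log^*n}$, Theorem 3.5 follows after decreasing $c$. ∎

## D Scope and Limitations

**Constants.** The results are asymptotic for fixed $d$ and $\varepsilon$. The constants in the upper bound come from the regularity lemma and give no useful estimate at the sizes of current benchmarks. We do not determine the constant in the exponent.

**Computation.** The estimator searches a large list of candidates. Whether a polynomial-time method can use $n^{o(1)}$ graphs per component remains open.

**What is learned.** Theorem 3.2 controls the law of a generated graph. It does not assert that the individual graphons or the cluster assignments are recovered, since distinct sparse graphons can generate contiguous laws (Mossel et al., 2015).

**Degree regime.** Both $d$ and the graphon are bounded. Growing degrees and heavy-tailed kernels require a separate analysis.
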